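# A short proof of the error bound for the modified Hankel norm approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel norm approximation (HNA) reduces a stable linear, time-invariant system optimally, but its formulas are ill-conditioned when Hankel singular values cluster. Yu and Townsend remove the whole cluster and bound the resulting loss of accuracy. We derive their error bound from one scalar identity, obtained by completing two squares. The bound applies to a stable balanced system whose reduced state matrix has no imaginary eigenvalue. Our version has an explicit constant and one term fewer. We correct two misprints in the original statement and read its degree claim variable by variable; an example shows that the statement is false otherwise. We also give short proofs of a corrected form of their rank theorem and of their two auxiliary estimates.

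**Key words.** reduced-order modeling, Hankel norm approximation, Lyapunov equation, inertia

## 1. Introduction

Linear, time-invariant (LTI) systems describe circuits, structures, and flows, and an accurate model often has far more states than one can afford to simulate. Model reduction replaces such a system by a small one with similar input-output behavior. Glover's HNA algorithm [3] does this optimally in the Hankel norm. Unfortunately, it divides by differences of squared Hankel singular values, which can be tiny.

Yu and Townsend [8] avoid the small divisors by treating all singular values within a tolerance $\epsilon$ of the target as if they were equal. Glover's theory no longer applies, and their main result [8, Thm. 4.2] bounds the extra error. In this paper, we give a short proof of that bound.

More formally, consider the system
$$
x'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
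$$
with transfer function $G(z)=D+C(zI-A)^{-1}B$. Let $\hat G$ be the transfer function produced by the modified algorithm. The goal is to compare $\|G-\hat G\|_\infty$ with the Hankel singular value $\sigma_{k+1}$.

The proof in [8], which is the only one we know, perturbs Glover's all-pass argument. It builds an augmented system and an approximate Gramian, and draws on a lemma of seven block identities to evaluate the Lyapunov residual. It then expands $(G-\hat G)(G-\hat G)^*$ and estimates six error terms. Our proof follows one input vector $u$ at one frequency and has two steps:

- **Step I:** Before partitioning any matrix, we complete two squares. This gives an exact formula for the output error of an arbitrary trial state (see Lemma A.1).
- **Step II:** We insert the state of the reduced system. The residual in the formula then vanishes outside the cluster and is small on it.

The proof uses only the two Lyapunov equations and elementary norm inequalities.

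Several ingredients come from earlier work. Writing Glover's formulas at full size and without inverses is the descriptor viewpoint of Safonov, Chiang, and Limebeer [6]; see also [1]. Working frequency by frequency, and completing squares in combinations of the full and reduced states, are familiar from the analysis of balanced truncation [2, 7]. Our contribution is the identity with a residual term and its use for the modified algorithm.

The paper is organized as follows. Section 2 fixes notation and recalls the algorithm. Section 3 states the error bound and the two companion results, and compares them with [8]. Section 4 shows by example why the printed statements need correction. The proofs are in the appendices, and Appendix A alone proves the main theorem.

## 2. Preliminaries

We drop the tildes that [8] places on the system being reduced. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|G\|_\infty=\sup_{\operatorname{Re}z=0}\|G(z)\|$.

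### 2.1. Balanced realizations

Let $A\in\mathbb C^{K\times K}$, $B\in\mathbb C^{K\times m}$, and $C\in\mathbb C^{p\times K}$. We always assume that the system is stable and balanced. That is, the eigenvalues of $A$ lie in the open left half-plane and
$$
A\Sigma+\Sigma A^*+BB^*=0,\qquad A^*\Sigma+\Sigma A+C^*C=0, \tag{2.1}
$$
where $\Sigma$ is diagonal. Its entries are the Hankel singular values $\sigma_1\ge\dots\ge\sigma_K>0$.

Fix $\sigma=\sigma_{k+1}$ and $\epsilon\ge0$. Let $\sigma_{j_1},\dots,\sigma_{j_2}$ be the $r$ singular values within $\epsilon$ of $\sigma$. We assume $r<K$, so that some state remains, and let $\delta$ be the distance from $\sigma$ to the other singular values. We order the states so that
$$
\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2),\qquad \Sigma_2\in\mathbb R^{r\times r},\qquad \|\Sigma_2-\sigma I\|\le\epsilon,
$$
and partition $A$, $B$, $C$, and state vectors accordingly. We also write
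$$
\Phi=\Sigma^2-\sigma^2I=\operatorname{diag}(\Phi_1,\Phi_2).
$$

### 2.2. The modified HNA algorithm

Given $U\in\mathbb C^{p\times m}$, the algorithm returns $\hat G(z)=\hat D+\hat C(zI-\hat A)^{-1}\hat B$, where
$$
\begin{aligned}
\hat A&=\Phi_1^{-1}(\sigma^2A_{11}^*+\Sigma_1A_{11}\Sigma_1-\sigma C_1^*UB_1^*), & \hat B&=\Phi_1^{-1}(\Sigma_1B_1+\sigma C_1^*U),\\
\hat C&=C_1\Sigma_1+\sigma UB_1^*, & \hat D&=D-\sigma U .
\end{aligned}\tag{2.2}
$$
The quality of $U$ is measured by $Q_E=\|\Delta_1\|$ and $Q_U=\|\Delta_2\|$, where
$$
\Delta_1=B_2+C_2^*U,\qquad \Delta_2=I-UU^*.
$$
In particular, $\|U\|^2\le1+Q_U$.

Theorems 3.1 and 3.2 hold for every $U$. The choice made in [8], for $p\le m$ and a threshold $\gamma\ge0$, starts from an SVD
$$
C_2^*=\begin{bmatrix}W_1&W_2\end{bmatrix}\begin{bmatrix}S_1&0\\0&S_2\end{bmatrix}V_C^*,\qquad S_1=\operatorname{diag}(s_1,\dots,s_q),
$$
with $s_1\ge\dots\ge s_q>0$ and $\|S_2\|\le\gamma$. One then sets
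$$
V_1^*=-S_1^{-1}W_1^*B_2,\qquad U=V_C\begin{bmatrix}V_1&V_2\end{bmatrix}^*, \tag{2.3}
$$
where $V_2$ has $p-q$ orthonormal columns that are orthogonal to those of $V_1$.

### 2.3. Pseudospectra and inertia

For a square matrix $Y$, define
$$
d(Y)=\min\{\|(zI-Y)x\| : \operatorname{Re}z=0,\ \|x\|=1\}.
$$
For $\rho>0$, the $\rho$-pseudospectrum of $Y$ avoids the imaginary axis exactly when $d(Y)\ge\rho$. We interpret the $0$-pseudospectrum as the spectrum. By continuity, a perturbation of norm less than $d(Y)$ preserves the number of eigenvalues in each open half-plane.

For the rank theorem we need the inertia theorem [5]. It states that if $H$ is Hermitian and $HY+Y^*H$ is negative definite, then $Y$ has no imaginary eigenvalue, and $Y$ has as many eigenvalues in the left half-plane as $H$ has positive eigenvalues.

## 3. Analysis of the modified HNA algorithm

We first bound the error in terms of $\epsilon$, $Q_E$, and $Q_U$. We then determine the rank of the reduced system and estimate $Q_E$ and $Q_U$.

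### 3.1. Error of the reduced system

Define
$$
X(z)=-z\Phi_1-\big(\sigma^2A_{11}+\Sigma_1A_{11}^*\Sigma_1-\sigma B_1U^*C_1\big),\qquad \chi=\sup_{\operatorname{Re}z=0}\|X(z)^{-1}\|. \tag{3.1}
$$
On the imaginary axis, $X(z)^*=\Phi_1(zI-\hat A)$. Hence $\chi$ is finite exactly when $\hat A$ has no imaginary eigenvalue.

**Theorem 3.1.** *In the setting of section 2, suppose that $\chi<\infty$ and $0<\rho\le d(A)$. Then*
$$
\|G-\hat G\|_\infty^2\le\sigma_{k+1}^2+M\Big(\rho^{-1}\chi\,(\epsilon+Q_E+Q_U)+\chi^2Q_U\Big). \tag{3.2}
$$
*Here, with $a=\|A\|$, $b=\|B\|$, $\ell=\sigma_1\big(b+(1+Q_U)\|C\|\big)$, and $h=\sigma_1^2a+2b\ell$,*
$$
M=2h(\sigma_1^2a+\sigma_1b+b^2)+4\sigma_1ab\ell+2\sigma_1^2b^2\ell^2 .
$$
*Thus $M$ is a fixed polynomial in $\|A\|,\|B\|,\|C\|,\sigma_1,1+Q_U$, with positive coefficients and degree at most $4$ in each variable.*

*Proof.* See Appendix A. ∎

Theorem 3.1 implies [8, Thm. 4.2], whose bound has the additional term $M\rho^{-2}\epsilon$ and whose constant may also depend on $1+Q_E$. In making this comparison, we read the printed statement as follows.

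1. It has $\|X(z)\|^{-1}$ in place of $\|X(z)^{-1}\|$. The estimates in its proof use the latter.
2. Its formula for $X(z)$ omits the parentheses in (3.1), which changes two signs. Its proof requires (3.1).
3. It calls $M$ a polynomial of degree $4$. We take this to mean degree at most $4$ in each variable.

Section 4.1 shows that the statement is false if either misprint is kept, or if total degree $4$ is required.

### 3.2. Rank of the stable part

Let $\omega=\max\{\|\Sigma_1\Phi_1^{-1}\|,\ \sigma\|\Phi_1^{-1}\|\}$, so that $\omega<\delta^{-1}$, and let
$$
\theta=\epsilon\|A_{21}\|+\epsilon\|A_{12}\|+Q_E\sqrt{1+Q_U}\,\|C_1\|+Q_U\|C_1\|\|C_2\|.
$$

**Theorem 3.2.** *In the setting of section 2, suppose that one of the following holds:*

*(a) $d(\hat A)>\omega Q_U\|C_1\|^2/2$;*

*(b) $d(A_{11})>\omega\sqrt{Q_U}\,\|B_1\|\|C_1\|$;*

*(c) $d(A)>\omega\big(2\sqrt{Q_U}\,\|B\|\|C_1\|+\theta\big)$.*

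*Then $\hat A$ has $j_1-1$ eigenvalues in the open left half-plane and $K-j_2$ in the open right half-plane. The Hankel operator of the stable part of $\hat G$ has rank $j_1-1$.*

*Proof.* See Appendix B. ∎

The corresponding thresholds in [8, Thm. 4.1] are
$$
\rho_1=\frac{Q_U\|C_1\|^2}{2\delta},\qquad \rho_2=\rho_1+\frac{\sqrt{2Q_U}\,\|B_1\|\|C_1\|}{\delta},\qquad \rho_3=2\rho_2+\frac\theta\delta .
$$
Conditions (a) and (b) of [8] therefore imply ours. So does condition (c), once $\|B_1\|$ is replaced by $\|B\|$ in $\rho_3$. Section 4.2 shows that the printed $\rho_3$ is too small. The rank is given as $k$ in [8], which presumes that the cluster starts at $j_1=k+1$.

### 3.3. Completing the analysis

It remains to estimate $Q_E$ and $Q_U$ for the particular choice (2.3).

**Theorem 3.3.** *Let $U$ be given by (2.3), and let $\zeta=2\epsilon\|A_{22}-A_{22}^*\|$. Then*
$$
Q_E\le\gamma+\sqrt{\gamma^2+\zeta},\qquad Q_U\le s_q^{-2}\zeta .
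$$
*Moreover, $Q_E=0$ if $q=r$.*

*Proof.* See Appendix C. ∎

Since $\zeta\le4\epsilon\|A_{22}\|$, this gives [8, Thm. 4.3] without the term $Q_2$, which arises there from the Davis–Kahan theorem.

## 4. Two examples

This section justifies our corrections and is not used in the proofs. Both examples use the choice (2.3) of $U$ and the standard parametrization of balanced systems (see [4]).

Take $\Sigma=\operatorname{diag}(\mu_i)$ with distinct $\mu_i>0$, and real $B,C$ with $(BB^*)_{ii}=(C^*C)_{ii}>0$. Then (2.1) holds for
$$
(A)_{ii}=-\frac{(BB^*)_{ii}}{2\mu_i},\qquad (A)_{ij}=\frac{\mu_j(BB^*)_{ij}-\mu_i(C^*C)_{ij}}{\mu_i^2-\mu_j^2}\quad(i\ne j). \tag{4.1}
$$
This $A$ is stable. Indeed, (2.1) excludes eigenvalues in the open right half-plane. If $z$ is imaginary and $T=zI-A$ satisfies $Tx=0$, then (2.1) gives successively $Cx=0$, $T^*\Sigma x=0$, $B^*\Sigma x=0$, and $T\Sigma^2x=0$. A nonzero kernel of $T$ would thus be $\Sigma^2$-invariant. It would then contain a coordinate vector annihilated by $C$, which is impossible.

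### 4.1. An example for the error bound

Let $k=1$, $\epsilon=1/4$, $\gamma=1/2$, $\Sigma_1=\operatorname{diag}(s,1/2)$, and $\Sigma_2=\operatorname{diag}(1,3/4)$, with $s$ near $s_0=1+\sqrt2$. Take
$$
B=\left[\begin{array}{ccc}1&0&0\\0&0&1\\\hline1&0&0\\1&0&0\end{array}\right],\qquad
C^*=\left[\begin{array}{ccc}2^{-1/2}&2^{-1/2}&0\\0&0&1\\\hline1&0&0\\0&1&0\end{array}\right],\qquad
U=\begin{bmatrix}-1&0&0\\-1&0&0\\0&0&1\end{bmatrix}.
$$
Then $\sigma=1$, $Q_E=0$, $Q_U=1$, and
$$
X(z)=-z\Phi_1+\operatorname{diag}(\tau,9/4),\qquad \tau=\frac{s^2+1}{2s}-\sqrt2 .
$$
The first column of $\hat C$ and the first row of $\Phi_1\hat B$ both have norm $s-\sqrt2$.

At $s=s_0$ we have $\tau=0$, so $\hat G$ has a pole at $0$ and the error is infinite. Yet $\|X(z)\|^{-1}\le4/9$ on the imaginary axis. With the printed signs, $X(z)$ would be $-z\Phi_1+\operatorname{diag}(\sqrt2-1,-1/4)$, whose inverse is bounded on the axis. Keeping either misprint, or both, therefore gives a finite bound for an infinite error.

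Next, let $s\to s_0$. Then $\chi=1/|\tau|\to\infty$ and $\|(G-\hat G)(0)\|/\chi\to1$, while $d(A)$ stays away from zero. Multiplying $A,B,C,\Sigma,\epsilon,\gamma$ by $\lambda>0$ preserves (2.1) and $U$. It multiplies the error by $\lambda$ and $\chi$ by $\lambda^{-3}$. Dividing the bound by $\chi^2$ and letting $s\to s_0$ now forces $M\ge\lambda^8$, with or without the term $M\rho^{-2}\epsilon$. Hence any valid polynomial has total degree at least $8$.

### 4.2. An example for the rank theorem

For small $t>0$, let $k=1$, $\epsilon=t^4$, $\gamma=1/2$, and $\Sigma=\operatorname{diag}(1+t^3,1,1-t^4)$. With $f_\pm=(1,\pm1)^T/\sqrt2$, take
$$
B_1=t\big(\cos(t^2)f_++\sin(t^2)f_-\big)^*,\quad C_1=tf_+,\quad B_2=\begin{bmatrix}1&2t^4\\2t^4&1\end{bmatrix}^{1/2},\quad C_2=I.
$$
Then $U=-B_2$, $Q_E=0$, $Q_U=2t^4$, and $\delta=t^3$. By (4.1), as $t\to0$,
$$
A_{11}\to0,\qquad A_{12}\to\tfrac12f_-^*,\qquad A_{21}\to-\tfrac12f_-,\qquad A_{22}\to\begin{bmatrix}-1/2&1\\-1&-1/2\end{bmatrix}.
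$$
The limit $A_0$ is stable, because $A_0+A_0^*=-\operatorname{diag}(0,1,1)$ and the first coordinate vector is not an eigenvector. Since $\rho_3=O(t)$, we have $d(A)>\rho_3$ for small $t$. However,
$$
\Phi_1\hat A=t^2\Big(\sqrt{1+2t^4}\,\cos(t^2)-\frac{1+\sigma_1^2}{2\sigma_1}\Big)=\frac{t^6}{2}+O(t^8)>0 .
$$
So $\hat A$ has no stable eigenvalue, although $j_1-1=k=1$.

## 5. Conclusion

The error bound for the modified HNA algorithm follows from one identity. It shows that the excess over $\sigma_{k+1}^2$ has two sources: the failure of $U$ to be a contraction, and the residual of the equations discarded with the cluster. The same matrices also control the rank of the reduced system.

## Appendix A. Proof of Theorem 3.1

Fix $z$ with $\operatorname{Re}z=0$ and put $T=zI-A$. The Lyapunov equations (2.1) become
$$
BB^*=T\Sigma+\Sigma T^*,\qquad C^*C=\Sigma T+T^*\Sigma. \tag{A.1}
$$
Define $F=\Sigma B+\sigma C^*U$ and
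$$
N=\Sigma T\Sigma+\sigma^2T^*+\sigma C^*UB^*=FB^*-\Phi T^*, \tag{A.2}
$$
where the second equality follows from (A.1). By (2.2), we have $F_1=\Phi_1\hat B$ and $N_{11}=\Phi_1(zI-\hat A)=X(z)^*$.

**Lemma A.1.** *For any $u\in\mathbb C^m$ and $w\in\mathbb C^K$, put*
$$
\xi=T^{-1}Bu-\Sigma w,\qquad v=u-B^*w,\qquad g=Fu-Nw.
$$
*Then*
$$
\|C\xi+\sigma Uv\|^2=\sigma^2\|u\|^2+\sigma^2\big(\|Uv\|^2-\|v\|^2\big)+2\operatorname{Re}\xi^*g. \tag{A.3}
$$

*Proof.* The definitions give $g=\Sigma T\xi+\sigma C^*Uv-\sigma^2T^*w$. Each equation in (A.1) completes one square:
$$
\begin{aligned}
2\operatorname{Re}\xi^*(\Sigma T\xi+\sigma C^*Uv)&=\|C\xi+\sigma Uv\|^2-\sigma^2\|Uv\|^2,\\
2\operatorname{Re}w^*T\xi=2\operatorname{Re}w^*Bu-\|B^*w\|^2&=\|u\|^2-\|v\|^2 .
\end{aligned}
$$
Subtract $\sigma^2$ times the second line from the first. ∎

*Proof of Theorem 3.1.* Let $\|u\|=1$. Take $w$ to be the reduced state padded with zeros:
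$$
w_1=(zI-\hat A)^{-1}\hat Bu=N_{11}^{-1}F_1u,\qquad w_2=0.
$$
By (2.2),
$$
(G(z)-\hat G(z))u=CT^{-1}Bu+\sigma Uu-(C\Sigma+\sigma UB^*)w=C\xi+\sigma Uv .
$$
Our choice of $w$ gives $g_1=0$ and $\xi_2=(T^{-1}Bu)_2$, so $|\xi^*g|\le\rho^{-1}b\|g_2\|$. By (A.2), $g=Fv+\Phi T^*w$, and its second block is
$$
g_2=\big((\Sigma_2-\sigma I)B_2+\sigma\Delta_1\big)v-\Phi_2A_{12}^*w_1 .
$$
Since $\|\Phi_2\|\le2\sigma_1\epsilon$ and $\|U\|^2\le1+Q_U$, identity (A.3) yields
$$
\|(G(z)-\hat G(z))u\|^2-\sigma^2\le\sigma_1^2Q_U\|v\|^2+\frac{2b}{\rho}\Big((b\epsilon+\sigma_1Q_E)\|v\|+2\sigma_1a\epsilon\|w\|\Big). \tag{A.4}
$$

It remains to collect constants. From $\|F\|\le\ell$ we get $\|w\|\le\ell\chi$ and $\|v\|\le1+b\ell\chi$. Also $1\le\|A\|\|A^{-1}\|\le a/\rho$, and (A.2) at $z=0$ gives $1\le\chi\|X(0)\|\le\chi(b\ell+\sigma_1^2a)$. Hence
$$
\|v\|\le h\chi,\qquad \|v\|^2\le2+2b^2\ell^2\chi^2\le2ah\rho^{-1}\chi+2b^2\ell^2\chi^2 .
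$$
The right-hand side of (A.4) is therefore at most
$$
\rho^{-1}\chi\Big((2b^2h+4\sigma_1ab\ell)\epsilon+2\sigma_1bh\,Q_E+2\sigma_1^2ah\,Q_U\Big)+2\sigma_1^2b^2\ell^2\chi^2Q_U .
$$
The four coefficients sum to $M$. Taking the supremum over $u$ and $z$ proves (3.2). ∎

## Appendix B. Proof of Theorem 3.2

The diagonal shift and the passage to approximate eigenvectors of $A_{11}$ and $A$ are taken from [8, App. A]. We use a different Lyapunov equation for (a), and we deform $U$ to a contraction for (b) and (c).

*Proof of Theorem 3.2.* Assume (a). Put $H=\Sigma_1\Phi_1$, $L=\sigma B_1+\Sigma_1C_1^*U$, and $\eta=\max\{0,\|U\|^2-1\}\le Q_U$. By (2.2) and the leading blocks of (2.1),
$$
H\hat A+\hat A^*H=-LL^*-\Sigma_1C_1^*\Delta_2C_1\Sigma_1\preceq\eta\|C_1\|^2\Sigma_1^2 .
$$
Choose $\alpha$ with $\eta\|C_1\|^2/2<\alpha<d(\hat A)/\omega$, and let $Y=\hat A-\alpha\Sigma_1\Phi_1^{-1}$. Then $HY+Y^*H$ is negative definite and $\|Y-\hat A\|<d(\hat A)$. Since $H$ has $j_1-1$ positive and $K-j_2$ negative entries, section 2.3 gives the eigenvalue count. When $\|U\|\le1$ we have $\eta=0$, so this argument needs only $d(\hat A)>0$.

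For (b) and (c), suppose that the count fails. Replace $U$ by $tU$, where $1/\max\{1,\|U\|\}\le t\le1$, and denote the resulting matrices by $\hat A^{(t)}$, $F^{(t)}$, and $N^{(t)}$. At the left endpoint, $tU$ is a contraction. By the previous paragraph and continuity, some $\hat A^{(t)}$ has an imaginary eigenvalue $z$.

For this $t$ and $z$, choose $w$ with $w_2=0$ and $\|\Phi w\|=1$ such that $f=(N^{(t)})^*w$ has $f_1=0$. Both $\sigma\|w\|$ and $\|\Sigma w\|$ are at most $\omega$. By (A.1),
$$
N^{(t)}\Sigma+\Sigma (N^{(t)})^*=F^{(t)}(F^{(t)})^*+\sigma^2C^*(I-t^2UU^*)C .
$$
The quadratic form of the left-hand side vanishes at $w$. Hence $y=(F^{(t)})^*w$ satisfies $\|y\|\le\omega\sqrt{Q_U}\|C_1\|$. The adjoint of (A.2) gives
$$
T\Phi w=By-f. \tag{B.1}
$$
Its first block shows that $d(A_{11})\le\|B_1\|\|y\|$, so (b) fails.

Next, the equation $A_{12}^*\Sigma_1+\Sigma_2A_{21}+C_2^*C_1=0$ from (2.1) gives
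$$
f_2=(\Sigma_2-\sigma I)(\sigma A_{21}-A_{12}^*\Sigma_1)w_1+\sigma(tB_2U^*+C_2^*)C_1w_1 .
$$
Here $tB_2U^*+C_2^*=\Delta_1U^*+C_2^*\Delta_2-(1-t)B_2U^*$, and
$$
(1-t)\|U\|\le\max\{0,\|U\|-1\}\le\sqrt{Q_U}.
$$
Thus $\|f\|\le\omega\big(\theta+\sqrt{Q_U}\|B\|\|C_1\|\big)$. By (B.1), $d(A)\le\|B\|\|y\|+\|f\|$, so (c) fails too. This proves the count under each hypothesis.

Finally, substituting the leading blocks of (2.1) into (2.2) gives
$$
\hat A+\hat BB_1^*=-A_{11}^*,\qquad \Phi_1\hat A+C_1^*\hat C=-A_{11}^*\Phi_1 .
$$
Any uncontrollable or unobservable eigenvalue of $\hat A$ is therefore an eigenvalue of $-A_{11}^*$, and has nonnegative real part by (2.1). So the stable part is a minimal realization, and its Hankel rank equals its order $j_1-1$. ∎

## Appendix C. Proof of Theorem 3.3

The comparison of $B_2B_2^*$ with $C_2^*C_2$ and the bound on $Q_U$ follow [8, App. C]. For $Q_E$, we project onto $W_2$ and so avoid comparing singular subspaces.

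*Proof of Theorem 3.3.* Let $J=A_{22}^*-A_{22}$. By (2.1),
$$
Z:=B_2B_2^*-C_2^*C_2=J(\Sigma_2-\sigma I)-(\Sigma_2-\sigma I)J,
$$
so $\|Z\|\le\zeta$. By (2.3), $\Delta_1=W_2(W_2^*B_2+S_2V_2^*)$, which vanishes if $q=r$. The bound on $Q_E$ follows from $\|S_2V_2^*\|\le\gamma$ and
$$
\|W_2^*B_2\|^2=\|S_2S_2^*+W_2^*ZW_2\|\le\gamma^2+\zeta .
$$
Likewise,
$$
Q_U=\|V_1^*V_1-I\|=\|S_1^{-1}W_1^*ZW_1S_1^{-1}\|\le s_q^{-2}\zeta .\qquad ∎
$$

## References

[1] P. Benner and S. W. R. Werner, *Hankel-norm approximation of large-scale descriptor systems*, arXiv:1612.06205, 2016.

[2] D. F. Enns, *Model reduction with balanced realizations: An error bound and a frequency weighted generalization*, in Proc. 23rd IEEE Conference on Decision and Control, 1984, pp. 127–132.

[3] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

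[4] R. J. Ober, *Balanced realizations: Canonical form, parametrization, model reduction*, Internat. J. Control, 46 (1987), pp. 643–670.

[5] A. Ostrowski and H. Schneider, *Some theorems on the inertia of general matrices*, J. Math. Anal. Appl., 4 (1962), pp. 72–84.

[6] M. G. Safonov, R. Y. Chiang, and D. J. N. Limebeer, *Optimal Hankel model reduction for nonminimal systems*, IEEE Trans. Automat. Control, 35 (1990), pp. 496–502.

[7] H. Sandberg and A. Rantzer, *Balanced truncation of linear time-varying systems*, IEEE Trans. Automat. Control, 49 (2004), pp. 217–229.

[8] A. Yu and A. Townsend, *Leveraging the Hankel norm approximation and block-AAA algorithms in reduced order modeling*, arXiv:2304.03813. All theorem numbers and corrections refer to the April 2023 version.
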